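# How Far Can Katyusha X Be Improved? An $n^{2/3}$ Threshold for Sum-of-Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an average of $n$ smooth functions with condition number $\kappa$. Katyusha minimizes it with about $\sqrt n\sqrt\kappa$ component gradients if every component is convex. Katyusha X uses about $n^{3/4}\sqrt\kappa$ if only the whole average is convex. We study the cases in between, where every average of $k$ components is convex.

We prove a lower bound of $(\sqrt n+k^{3/4})\sqrt\kappa$ for a class of methods containing SVRG, Katyusha and Katyusha X. We match it, up to $n^{o(1)}$ and logarithmic factors, by a new method in the same class. The method applies to general smooth functions in any dimension. Hence nonconvexity is essentially free up to $k=n^{2/3}$, and in this range our rate is near-optimal among all randomized algorithms. The gain over previous methods is as large as $n^{1/4-o(1)}$.

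## 1 Introduction

Sum-of-nonconvex optimization [2, 7, 16] is the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1.1}$$

where each $f_i$ is $L$-smooth and $f$ is $\sigma$-strongly convex. Write $\kappa=L/\sigma$. The negative curvature of the components cancels when all $n$ of them are averaged. It may also cancel much earlier.

Call the sum **$k$-wise convex** if the average of any $k$ distinct components is convex. The case $k=1$ is the setting of Katyusha [1], and $k=n$ is the setting of Allen-Zhu's Katyusha X [2]. In this paper, we ask how large $k$ must be before the factor $n^{3/4}$ of Katyusha X is really needed.

### 1.1 Motivating Examples

- **Few bad components per direction.** Suppose that for every point and direction there is a number $h\ge0$ such that all but $r$ components have curvature at least $h$, and none has curvature below $-\gamma h$. Then the sum is $k$-wise convex for $k\ge(1+\gamma)r$. The exceptional components may change with the point and direction, so every $f_i$ can be nonconvex.
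- **Convexity that survives deletion.** The sum is $k$-wise convex exactly when it stays convex after any $n-k$ terms are removed.

The assumption places no useful bound on the negative curvature of a single component. Section 3.2 contains 4-wise convex sums in which every component has curvature $-\Omega(L)$. We make no claim about the shift-and-invert instances from PCA, whose convexity can be fragile.

### 1.2 Known Approaches

**Ignore the assumption.** Katyusha X needs $O((n+n^{3/4}\sqrt\kappa)\log\frac1\varepsilon)$ gradients.

**Form groups.** One can merge the components into about $n/k$ convex groups and run Katyusha. This needs $O((n+\sqrt{nk\kappa})\log\frac1\varepsilon)$ gradients.

These bounds suggest that the cost rises as soon as $k>1$, and that the assumption is useless once $k\ge\sqrt n$. Both suggestions turn out to be wrong.

### 1.3 Our Main Result

We call a method **one-shot** if it uses full gradients and fresh uniform samples, combines them linearly with prescribed coefficients, and fixes the query points of each sample before drawing it (Definition 2.1). SVRG [9], SARAH [13], Katyusha and both versions of Katyusha X are one-shot, for any prescribed step sizes, momenta, epoch lengths and mini-batch sizes.

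**Theorem 1** (informal). *On $k$-wise convex sums with $\kappa\ge16n$, every one-shot method needs*

$$T_{\mathsf{grad}}=\Omega\Big(\big(\sqrt n+k^{3/4}\big)\sqrt\kappa\,\log\frac1\varepsilon\Big).$$

**Theorem 2** (informal). *On $k$-wise convex sums, there is a one-shot method with*

$$T_{\mathsf{grad}}\le n^{o(1)}\Big(n+\big(\sqrt n+k^{3/4}\big)\sqrt\kappa\Big)\log(2\kappa)\log\frac{2\kappa}\varepsilon .$$

The table compares the coefficients of $\sqrt\kappa$.

| Range | Previous | This paper | Near-optimal among |
|---|---|---|---|
| $1\le k\le n^{1/2}$ | $\sqrt{nk}$ | $\sqrt n$ | all randomized algorithms |
| $n^{1/2}\le k\le n^{2/3}$ | $n^{3/4}$ | $\sqrt n$ | all randomized algorithms |
| $n^{2/3}\le k\le n$ | $n^{3/4}$ | $k^{3/4}$ | one-shot methods |

The first two rows use [19, Theorem 8]. It gives an $\Omega(\sqrt{n\kappa})$ lower bound for randomized algorithms on convex components, when $\kappa>161n$ and the relative error is below $\sqrt{n/\kappa}/60$.

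*Remark 1.1.* Theorem 1 does not cover gradient tables, reshuffling or line searches. For unrestricted algorithms, nonquadratic components and $k>n^{2/3}$, we do not determine the complexity. We do not treat a proximal term, and we do not claim that our method is practical.

### 1.4 Our Side Results

**(1) Lower smoothness of mini-batches.** The analysis in [2] tracks the lower smoothness of a single component. We allow averages of $k$ components to have lower smoothness $\ell\in[0,L]$. Both theorems then hold with $\sqrt n+k^{3/4}$ replaced by

$$N=\sqrt n+k^{3/4}+\nu^{1/4}n^{3/4},\qquad \nu=\min\Big\{1,\ \frac\ell L+\frac{k\ell^2}{L^2}\Big\}.\tag{1.2}$$

Every instance of (1.1) has such an $\ell$ for every $k$.

**(2) Dimension-free concentration.** For $k$-wise convex sums, $\widetilde O(k+L/\lambda)$ samples estimate a gradient difference uniformly over Bregman balls of the $\lambda$-regularized objective. No continuity of the Hessians is needed.

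**(3) Querying a sample twice.** Some restriction in Theorem 1 is unavoidable for quadratic hard instances. On quadratics with $k\le n/2$, a method that queries each sampled component a second time, at a point depending on its first answer, needs only $\widetilde O(n\sqrt k+\sqrt{n\kappa})$ gradients. For $k=n/2$ and $\kappa\ge n^2$, this beats every one-shot method by $\widetilde\Omega(n^{1/4})$.

### 1.5 Other Related Works

**Lower bounds.** Zhou and Gu [20] proved the $n^{3/4}\sqrt\kappa$ lower bound for linear-span methods under average smoothness, which is weaker than our individual smoothness. Peng, Tang and Jia [14] proved lower bounds under individual smoothness for nonconvex and Polyak–Łojasiewicz sums. These results do not impose convexity on sub-averages.

We follow Arjevani and Shamir [3] in turning an oblivious method into a polynomial. Their bound is $\widetilde\Omega(\sqrt{n\kappa})$. Our additional step uses the method's mean-square error to bound the growth of its polynomial in the complex plane. Failures of particular momentum schemes under multiplicative noise were shown in [10].

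**Algorithms.** We use inexact accelerated proximal points [6, 12, 15] and recursive, nested gradient estimates [13, 21]. The recursion resembles recursive preconditioning [18]. Statistical preconditioning [8, 17] also compares a sample with its population, typically through concentration of Hessians. Our concentration proof instead uses a martingale and a leave-one-out step in the spirit of [4].

### 1.6 Roadmap

Section 2 fixes the setting, and Section 3 proves the lower bound. Section 4 analyzes mini-batch noise, and Section 5 uses this analysis to match the lower bound. Section 6 treats repeated queries.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $C$ for sufficiently large absolute constants. For $\lambda\ge0$, let

$$D_\lambda(w,y)=f(w)-f(y)-\langle\nabla f(y),w-y\rangle+\tfrac\lambda2|w-y|^2,\qquad G_\lambda(x)=\nabla f(x)+\lambda x .$$

### 2.1 Problem Formulation

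We scale so that $L=1$ and $\sigma=1/\kappa$. For $n\ge2$, $k\in[n]$ and $\ell\in[0,1]$, the class $\mathcal F(n,k,\ell,\kappa)$ consists of the sums (1.1), in any dimension, such that:

1. each $\nabla f_i$ is 1-Lipschitz;
2. $f$ is $\sigma$-strongly convex;
3. $\frac1k\sum_{i\in S}f_i+\frac\ell2|\cdot|^2$ is convex for every $S\subseteq[n]$ of size $k$.

An output has *relative error* $\varepsilon$ if $\mathbb E[f(x^{\mathsf{out}})-f(x^*)]\le\varepsilon(f(x_0)-f(x^*))$. The cost $T_{\mathsf{grad}}$ is the expected number of component gradients.

### 2.2 One-Shot Methods

**Definition 2.1.** A *one-shot method* first chooses a finite schedule of steps and scalar coefficients. The schedule may be random and may depend on $n,k,\ell,\kappa,\varepsilon$. There are two kinds of steps.

- A *full step* computes $\nabla f$ at one point, at cost $n$.
- A *sampled step* fixes one or more points, draws a fresh uniform $i\in[n]$, and computes $\nabla f_i$ at those points, at cost one per point.

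Each query point, and the output, is $x_0$ plus the scheduled linear combination of gradients from earlier steps.

### 2.3 Inexact Momentum

The following is a form of the standard analysis of Nesterov's method with errors (see Appendix A).

**Lemma 2.2.** *Let $\Phi$ be $\mu$-smooth and $(\mu/\rho)$-strongly convex, with minimizer $z$. Let $p_{-1}=p_0$ and*

$$c_t=p_{t-1}+\tfrac{\sqrt\rho-1}{\sqrt\rho+1}(p_{t-1}-p_{t-2}),\qquad p_t=c_t-\tfrac1\mu\nabla\Phi(c_t)+d_t .$$

*(a) There are numbers $V_t\ge0$ with $V_0\le|p_0-z|$ and*

$$V_t\le\big(1-\tfrac1{2\sqrt\rho}\big)V_{t-1}+|d_t|,\qquad \max\{|p_t-z|,|c_{t+1}-z|\}\le\sqrt{2\rho}\,V_t .$$

*(b) If $\mathbb E[|d_t|^2\mid\text{past}]\le|c_t-z|^2/(8\rho)^2$ for all $t$, then*

$$\mathbb E|p_t-z|^2\le2\rho\big(1-\tfrac1{4\sqrt\rho}\big)^{2t}|p_0-z|^2 .$$

We mostly apply this to the Moreau envelope $\Phi(c)=\min_x\{P(x)+\frac\mu2|x-c|^2\}$ of a $\lambda$-strongly convex function $P$. Then $\rho=1+\mu/\lambda$, the functions $P$ and $\Phi$ have the same minimizer, and $c-\nabla\Phi(c)/\mu$ is the proximal point $\operatorname{prox}(c)$.

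## 3 Lower Bound

The main theorem of this section is the following, with $N$ as in (1.2).

**Theorem 3.1.** *Let $\kappa\ge16n$ and $\varepsilon\le1/4$. A one-shot method with relative error $\varepsilon$ on all quadratic instances in $\mathcal F(n,k,\ell,\kappa)$ has $T_{\mathsf{grad}}=\Omega(N\sqrt\kappa\log\frac1\varepsilon)$.*

We use families $f_i(x)=\frac12(x-x^*)^\top A_i(\omega)(x-x^*)$, with $x^*\ne x_0$ and $\omega\in[0,1]$, where

$$A_i(\omega)=(\sigma+\alpha\omega)I+\beta(\omega)W_i,\qquad W_i=W_i^\top,\quad\mathbb E_iW_i=0,\quad\mathbb E_iW_i^2=I.\tag{3.1}$$

**Interpretation.** The expected error is a polynomial in $\omega$, and it needs degree about $\sqrt{\alpha/\sigma}$ to be small on $[0,1]$. Formally, each sample can raise the degree by one. We show that if the mean-square error is also small, each sample is worth only about $\alpha^2/\beta^2$ degrees.

### 3.1 The Core Lemma

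**Lemma 3.2.** *Suppose $\sigma\le\alpha/4$, and $\beta(\omega)\ge\beta_0>0$ on $[\frac12,1]$. A one-shot method with relative error $\varepsilon\le1/4$ on (3.1) for all $\omega\in[0,1]$ has*

$$T_{\mathsf{grad}}=\Omega\Big(\min\Big\{n,\frac{\beta_0^2}{\alpha^2}\Big\}\sqrt{\frac\alpha\sigma}\,\log\frac1\varepsilon\Big).$$

*Proof.* Write $T=T_{\mathsf{grad}}$, and condition on the schedule costing at most $2T$. This event has probability at least $1/2$, so the conditional relative error is at most $2\varepsilon$.

Fix such a schedule, with sampled indices $i_1,\dots,i_S$. By induction over the steps,

$$x^{\mathsf{out}}-x^*=R(A_{i_1},\dots,A_{i_S};\sigma+\alpha\omega)(x_0-x^*).$$

Here $R(a_1,\dots,a_S;a)$ is a real polynomial determined by the schedule. It is affine in each $a_t$, has degree at most $2T/n$ in $a$, and has constant term 1. In each monomial, later matrices stand to the left.

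Substitute $a=\sigma+\alpha\omega$ and $a_t=a+\beta(\omega)\zeta_t$, and expand the result as $\sum_{U\subseteq[S]}c_U(\omega)\prod_{t\in U}\zeta_t$. Let $W_U$ be the corresponding ordered product of the matrices $W_{i_t}$. Then

$$\mathbb E[W_U^\top W_{U'}]=\mathbf 1[U=U']\,I .$$

To see this, integrate out the latest index in $U\cup U'$. It contributes $I$ if it belongs to both sets and $0$ otherwise, and we can repeat. Since $\nabla^2f$ is a multiple of $I$, we conclude that

$$\mathbb E_{\text{schedule}}\sum_Uc_U(\omega)^2\le2\varepsilon .\tag{3.2}$$

For complex $z,w$, define

$$F(z,w)=\mathbb E_{\text{schedule}}\,R(\sigma+\alpha z,\dots,\sigma+\alpha z;\sigma+\alpha w).$$

The term $U=\emptyset$ in (3.2) gives $|F(\omega,\omega)|\le\sqrt{2\varepsilon}$ on $[0,1]$. For $\omega\in[\frac12,1]$ and $|z|\le2$, set every $\zeta_t=\alpha(z-\omega)/\beta(\omega)$. Cauchy–Schwarz and $S\le2T$ give

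$$|F(z,\omega)|\le\sqrt{2\varepsilon}\,\big(1+9\alpha^2/\beta_0^2\big)^{T}.$$

The same estimate shows that these values are integrable. Since degrees are bounded, $F$ is a well-defined polynomial.

By Bernstein's growth inequality, a polynomial of degree $D$ bounded by 1 on $[-1,1]$ is bounded by $(2|u|+1)^D$ at $u\in\mathbb C$. Apply this in the second variable of $F$, with $u=4w-3$. We obtain

$$|F(z,z)|\le\sqrt{2\varepsilon}\exp(Q)\quad\text{for }|z|\le2,\qquad Q=\frac{8T}n+\frac{9T\alpha^2}{\beta_0^2}.$$

Finally, put $z=(2-u-1/u)/4$. This maps $|u|=1$ to $[0,1]$, and it maps $|u|=\exp(1)$ into the disc $|z|\le2$. Choose $\theta>0$ with $\sinh^2(\theta/2)=\sigma/\alpha$, so that $\theta\le2\sqrt{\sigma/\alpha}\le1$. At $u=\exp(\theta)$ we have $\sigma+\alpha z=0$, and hence $F(z,z)=1$. Hadamard's three-circles theorem gives $1\le\sqrt{2\varepsilon}\exp(Q\theta)$. Thus

$$Q\ge\tfrac14\sqrt{\alpha/\sigma}\,\log\tfrac1{2\varepsilon}.\qquad\square$$

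### 3.2 Hard Instances

We need noise that cancels on *every* subset at the rate $1/\sqrt k$. Anticommuting matrices do this. On $\mathbb R^{2^n}$, let

$$\Gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-j)},\qquad j\in[n].$$

These matrices are symmetric, square to $I$, and anticommute. So $\Gamma(a)=\sum_ja_j\Gamma_j$ satisfies $\Gamma(a)^2=|a|^2I$. Define

$$W_i=\Gamma\Big(\frac{e_i-\mathbf 1/n}{\sqrt{1-1/n}}\Big).$$

Then $\sum_iW_i=0$ and $W_i^2=I$. For every $S$ of size $k$,

$$\Big\|\frac1k\sum_{i\in S}W_i\Big\|_{\mathrm{op}}^2=\frac{n-k}{k(n-1)}\le\frac1k .\tag{3.3}$$

*Proof of Theorem 3.1.* We apply Lemma 3.2 to each term of $N$. In every family below, $\|A_i\|_{\mathrm{op}}\le1$ and $\sigma\le\alpha/4$.

*The term $k^{3/4}$.* With the matrices above, take

$$\boxed{A_i(\omega)=\sigma I+\frac\omega4\Big(\frac I{\sqrt k}+W_i\Big).}$$

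By (3.3), this sum is $k$-wise convex. Here $\alpha=1/(4\sqrt k)$ and $\beta_0=1/8$. The lemma gives $\Omega(k^{3/4}\sqrt\kappa\log\frac1\varepsilon)$.

*The term $\sqrt n$.* Take the convex scalar family $A_i=\sigma+\frac\omega2\mathbf 1[i=1]$. It has the form (3.1), with $\alpha=1/(2n)$ and $\beta_0^2/\alpha^2=(n-1)/4$. The lemma gives $\Omega(\sqrt{n\kappa}\log\frac1\varepsilon)$.

*The term $\nu^{1/4}n^{3/4}$.* We may assume $\nu\ge16/n$, since otherwise this term is $O(\sqrt n)$. Set $\alpha=\frac14\sqrt{\nu/n}$. One of the following cases holds.

- If $k\ell^2\ge\nu/2$, use the matrices above with $\beta\equiv\sqrt\nu/4$. By (3.3), every average of $k$ Hessians is at least $-\ell I$.
- If $\ell\ge\nu/2$, let $p=\lfloor\nu n/2\rfloor/n\in[\nu/4,\nu/2]$ and take $A_i=\sigma+\alpha\omega+\frac12(\mathbf 1[i\le pn]-p)$. Each $A_i$ is at least $-\ell$, and $\beta^2=p(1-p)/4\ge\nu/32$.

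In both cases $\beta_0^2/\alpha^2\ge n/2$, so the lemma gives $\Omega(\nu^{1/4}n^{3/4}\sqrt\kappa\log\frac1\varepsilon)$. $\square$

## 4 New Analysis of Mini-Batch Noise

In this section, $k\le n/6$. Fix points $x,x'$ and draw independent uniform indices $i_1,\dots,i_s$. The error of the usual difference estimator is

$$\xi=\frac1s\sum_{m=1}^s\big(\nabla f_{i_m}(x)-\nabla f_{i_m}(x')\big)-\big(\nabla f(x)-\nabla f(x')\big).$$

**Theorem 4.1.** *Let the $f_i$ be 1-smooth and $k$-wise convex. Let $\lambda\in(0,1]$ and $\eta\in(0,\frac12]$. Let $\mathcal K$ be a nonempty compact set on which $D_\lambda(\cdot,x)\le H$ and $D_\lambda(\cdot,x')\le H$. Then*

$$s\ge\frac C{\eta^2}\Big(k+\frac1\lambda\Big)\log^2\frac n{\eta\lambda}\quad\Longrightarrow\quad\mathbb E\max_{w\in\mathcal K}\langle\xi,w\rangle\le C\eta H .$$

**Interpretation.** A Euclidean variance bound needs $1/\lambda^2$ samples here, and leads to Katyusha X. Grouping needs $k/\lambda$ samples. The theorem replaces this product by a sum. The noise can be long, but it is long mainly in directions where $f$ is strongly curved and $\mathcal K$ is thin.

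### 4.1 Proof Details

Choose a maximizer $w$ as a function of $\xi$, so that it is symmetric in the indices. Let $w_m=\mathbb E[w\mid i_1,\dots,i_m]$ and $\delta_m=w_m-w_{m-1}$. Each $w_m$ lies in the convex hull of $\mathcal K$, hence within $\sqrt{2H/\lambda}$ of both $x$ and $x'$. In particular, $\sum_m\mathbb E|\delta_m|^2\le2H/\lambda$.

Integrating out $i_m$ from $\delta_{m+1}$ gives a vector distributed as $\delta_m$. So $\mathbb E|\delta_m|^2$ is nondecreasing in $m$, and

$$\mathbb E|\delta_m|^2\le\frac{4H}{\lambda s}\qquad\text{for }m\le s/2.\tag{4.1}$$

For a random point $q$ determined by $i_1,\dots,i_m$, where $m<s$, define

$$c(q)=\mathbb E\langle\nabla f_{i_s}(q)-\nabla f(q),w\rangle .$$

Symmetry gives $\mathbb E\langle\xi,w\rangle=c(x)-c(x')$. Symmetry and conditioning also give

$$c(q)=\mathbb E\langle\nabla f_{i_{m'}}(q),w_{m''}-w_m\rangle\qquad\text{for }m<m'\le m''\le s.\tag{4.2}$$

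Therefore, for two such points,

$$|c(q)-c(q')|\le\sup|q-q'|\cdot\sqrt{2H/\lambda}.\tag{4.3}$$

The plan is to move $q$ from $x$ to the martingale and then to $x'$, revealing a block of $b$ indices at each step.

The average over a block of $b+1$ indices is convex if no index has weight above $1/k$, because such a weight vector is a convex combination of uniform vectors on $k$-subsets. Put $u=\lfloor(b+1)/k\rfloor+1$. The probability $\pi$ that this condition fails satisfies

$$\pi\le n\binom{b+1}{u}n^{-u}\le n(3k/n)^u\le n2^{-b/k}.$$

**Lemma 4.2.** *Let $a\in\{x,x'\}$, $t,t'\in(0,1]$ and $m+b+1\le s/2$. Put $q=(1-t)a+tw_m$ and $q'=(1-t')a+t'w_{m+b}$. Then*

$$c(q)-c(q')\le\frac{\mathbb ED_0(q',q)}{t'}+\frac{4\pi H}{\lambda t'}+\frac{2H}{\lambda s}.$$

*Proof.* Let $g$ be the average of $f_{i_{m+1}},\dots,f_{i_{m+b+1}}$, and let $q''=q'+t'\delta_{m+b+1}$. First,

$$\begin{aligned}\mathbb Eg(q'')&\overset{①}\ge\mathbb E[g(q)+\langle\nabla g(q),q''-q\rangle]-4\pi H/\lambda\\&\overset{②}=\mathbb E[f(q)+\langle\nabla f(q),q'-q\rangle]+t'c(q)-4\pi H/\lambda .\end{aligned}$$

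Step ① uses convexity of $g$ outside an event of probability $\pi$. On that event it uses smoothness and $|q''-q|^2\le8H/\lambda$. Step ② uses independence of $g$ from the first $m$ indices, together with (4.2). Second,

$$\mathbb Eg(q'')\overset{③}=\mathbb Ef_{i_{m+b+1}}(q'')\overset{④}\le\mathbb Ef(q')+t'c(q')+\tfrac{t'^2}2\mathbb E|\delta_{m+b+1}|^2 .$$

Step ③ holds because $q''$ is symmetric in the first $m+b+1$ indices. Step ④ uses smoothness at $q'$ and (4.2). Combine the two displays, divide by $t'$, and apply (4.1). $\square$

*Proof of Theorem 4.1.* Let $J$ be the least even integer with $(1+\eta)^{-J/2}\le\eta\lambda$, so $J=O(\eta^{-1}\log\frac1{\eta\lambda})$. Define $t_0<\dots<t_J$ by $t_j/(1-t_j)=(1+\eta)^{j-J/2}$. Then

$$\frac{\eta\lambda}4\le t_0=1-t_J\le\eta\lambda,\qquad\frac{t_{j+1}-t_j}{t_j}=\eta(1-t_{j+1}).\tag{4.4}$$

Take $R=\lceil J/\eta\rceil$, and take $b=O(k\log\frac n{\eta\lambda})$ so that $\pi\le\eta^2\lambda^2/J$. The assumption on $s$ ensures $s\ge6Rb$ and $s\ge J/(\eta\lambda)$.

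Write $q_a(t,u)=(1-t)a+tw_{ub}$. For each offset $r\in\{J,\dots,J+R-1\}$, consider two legs, each indexed by $j=0,\dots,J$:

$$q_x(t_j,\ r-J+j)\qquad\text{and}\qquad q_{x'}(t_{J-j},\ r+j).$$

Four jumps complete them to a path from $x$ through $w_{rb}$ to $x'$. Each jump has length at most $\eta\lambda\sqrt{2H/\lambda}$. By (4.3), the jumps change $c$ by at most $8\eta H$ in total.

Apply Lemma 4.2 to each step of each leg. Its last two terms sum to $O(\eta H)$. It remains to bound the sum of its first terms, averaged over $r$.

Fix a leg with endpoint $a$, and set $\varphi_u(t)=\mathbb ED_0(q_a(t,u),a)$. This is a convex function of $t$ with Lipschitz derivative. It satisfies $\varphi_u(0)=\varphi_u'(0)=0$ and $0\le\varphi_u(t)\le tH$. By Jensen's inequality, it is nondecreasing in $u$. For a step from $(t,u)$ to $(t',u+1)$ across a grid interval $I$, the martingale property gives

$$\begin{aligned}\frac{\mathbb ED_0(q',q)}{t'}&=\frac{\varphi_{u+1}(t')-\varphi_u(t)-\varphi_u'(t)(t'-t)}{t'}\\&=\frac{\varphi_{u+1}(t')-\varphi_u(t')}{t'}+\int_I\frac{|t'-\theta|}{t'}\varphi_u''(\theta)\,d\theta .\end{aligned}$$

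Both terms are nonnegative. Over all offsets, each pair $(I,u)$ occurs at most once on this leg, and $0\le u<3R$.

- For fixed $I$, the first terms telescope in $u$ to at most $H$.
- For fixed $u$, (4.4) bounds the sum of the second terms by $\eta\int_0^1(1-\theta)\varphi_u''(\theta)\,d\theta=\eta\varphi_u(1)\le\eta H$.

So the average over offsets is at most $(JH+3R\eta H)/R\le4\eta H$ per leg. $\square$

### 4.2 Local Norms

For $\lambda,\Delta>0$, define the norm

$$\|g\|_{\lambda,y,\Delta}=\sup_w\frac{|\langle g,w-y\rangle|}{D_\lambda(w,y)+\Delta}.$$

It appears only in the analysis. The next two statements are proved in Appendix B.

**Lemma 4.3.** *These norms have the following properties.*

*(a) $|g|/\sqrt{2(1+\lambda)\Delta}\le\|g\|_{\lambda,y,\Delta}\le|g|/\sqrt{2\lambda\Delta}$.*

*(b) The norm is nonincreasing in $\lambda$ and in $\Delta$. Halving $\Delta$ at most doubles it.*

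*(c) If $\|G_\lambda(y')-G_\lambda(y)\|_{\lambda,y,\Delta}\le\frac34$, then for all $w$ and $g$,*

$$\frac14\le\frac{D_\lambda(w,y')+\Delta}{D_\lambda(w,y)+\Delta}\le\frac52,\qquad\|g\|_{\lambda,y',\Delta}\le8\|g\|_{\lambda,y,\Delta}.$$

**Corollary 4.4.** *Consider an instance in $\mathcal F(n,k,\ell,\kappa)$, and let*

$$m(\lambda)=1+\lambda^{-1}+\min\{k,\lambda^{-2}\}+\nu\lambda^{-2}.$$

*Let $\lambda\ge1/n$, $B\ge1$, $\tau\ge2$ and $\delta\in(0,\frac12]$. Suppose $D_\lambda(w,x)$ and $D_\lambda(w,x')$ are at most $B\Delta$ whenever $D_\lambda(w,y)\le\Delta$. If $s\ge(B\tau\delta^{-1}\log n)^Cm(\lambda)$, then*

$$\Pr\big[\|\xi\|_{\lambda,y,\Delta}>\delta\big]\le\exp(-\tau).$$

## 5 Acceleration

Katyusha X applies momentum at one scale, once per epoch. We apply it at a geometric sequence of regularization scales $\lambda$. Scale $\lambda$ is visited about $\sqrt{\lambda\kappa}$ times, and each visit costs about $m(\lambda)$ samples. The exponent $3/4$ comes from

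$$\max_{\lambda>0}\sqrt\lambda\,\min\{k,\lambda^{-2}\}=k^{3/4}.$$

Assume $k\le n/6$ until Theorem 5.3. Set

$$\lambda_0=\max\{\sigma,\ 1/n,\ \sqrt{\nu/n}\},\qquad\rho=\max\big\{10^4,\ \exp\big(\sqrt{\log n\log\log n}\big)\big\}.$$

The scales are $\lambda_0\rho^j$ for $0\le j\le h$, where $h$ is the least integer with $\lambda_0\rho^h\ge64$. The remaining parameters are

$$K=\lceil8\sqrt\rho\log\rho\rceil+1,\qquad J=\lceil\log_2(100\rho^{12}(n+\rho))\rceil,$$
$$\tau=C2^hKJ\log n,\qquad s_\lambda=\lceil(\rho\tau)^Cm(\lambda)\rceil .$$

The routine below looks for a point $y'$ with $G_\lambda(y')\approx G_\lambda(y)+v$. It uses no full gradients.

> **Algorithm 1** $\mathtt{Move}_\lambda(y,v)$
>
> 1. If $\lambda\ge64$, return $y+v/\lambda$.
> 2. Set $\mu\leftarrow(\rho-1)\lambda$, $\ p,p_0,p_{-1}\leftarrow y$, and $g\leftarrow-v$.
> 3. For stages $t=1,\dots,K$:
>    - $c_t\leftarrow p_{t-1}+\frac{\sqrt\rho-1}{\sqrt\rho+1}(p_{t-1}-p_{t-2})$.
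>    - Repeat $J$ times:
>      - $u\leftarrow-g-\mu(p-c_t)$ and $p'\leftarrow\mathtt{Move}_{\rho\lambda}(p,u)$.
>      - Draw a multiset $S$ of $s_\lambda$ fresh independent uniform indices.
>      - $g\leftarrow g+\lambda(p'-p)+\frac1{s_\lambda}\sum_{i\in S}(\nabla f_i(p')-\nabla f_i(p))$, then $p\leftarrow p'$.
>    - $p_t\leftarrow p$.
> 4. Return $p_K$.

### 5.1 The Core Lemma

**Lemma 5.1.** *Fix a scale $\lambda$, and fix $y,v,\Delta$ with $\|v\|_{\lambda,y,\Delta}\le\frac12$. Let $y'=\mathtt{Move}_\lambda(y,v)$. Except with probability $q=(3KJ)^h\exp(-\tau)$,*

$$\|v-G_\lambda(y')+G_\lambda(y)\|_{\lambda,y,\Delta}\le\tfrac1{64}.$$

*Proof.* We use downward induction on the scale. If $\lambda\ge64$, the residual has length at most $|v|/\lambda$, and Lemma 4.3(a) gives the claim.

Otherwise, write $\|\cdot\|=\|\cdot\|_{\lambda,y,\Delta}$ and define

$$\lambda'=\rho\lambda,\qquad r=\sqrt{\Delta/\lambda},\qquad Z=200\rho^2\Delta,\qquad P(w)=D_\lambda(w,y)-\langle v,w-y\rangle .$$

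The minimizer $z$ of $P$ has $P(z)\le0$. Hence $D_\lambda(z,y)\le\frac12(D_\lambda(z,y)+\Delta)$, which gives $|z-y|\le\sqrt2r$.

Let $\zeta=g-\nabla P(p)$, the sum of the sampling errors so far. Throughout a stage, we write

$$u=-\big(\nabla P(p)+\zeta+\mu(p-c_t)\big).\tag{5.1}$$

We maintain two invariants, outside the failure events listed in Step 3.

- Every sampling error has $\|\xi\|\le\rho^{-10}/(KJ)$. Thus $\|\zeta\|\le\rho^{-10}$.
- Every completed stage ends with $|u|\le\rho^{-5}\lambda r$ and $|p_t-\operatorname{prox}(c_t)|\le\rho^{-4}r$.

*Step 1: the start of a stage.* Lemma 2.2(a), applied to the Moreau envelope of $P$, gives for every completed stage

$$V_t\le\big(1-\tfrac1{2\sqrt\rho}\big)^t\sqrt2r+2\rho^{-7/2}r\le2r.\tag{5.2}$$

So the current center has $|c_t-z|\le3\sqrt\rho r$ and $|c_t-y|\le4\sqrt\rho r$.

Stage 1 starts with $u=v$. A later stage starts with the previous residual plus $\mu(c_t-c_{t-1})$, so $|u|\le7\rho^{3/2}\lambda r$. In both cases, Lemma 4.3(a,b) gives $\|u\|_{\lambda',p,Z}\le\frac12$.

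*Step 2: localization.* Let $p$ be any point whose residual (5.1) has $\|u\|_{\lambda',p,Z}\le\frac12$. Since $G_{\lambda'}$ is a bijection, we can define $\tilde z$ by

$$G_{\lambda'}(\tilde z)=G_{\lambda'}(p)+u=G_{\lambda'}(y)+\big(v-\zeta+\mu(c_t-y)\big).$$

The last bracket has $\|\cdot\|_{\lambda',y,Z}$-norm at most $\frac12+\rho^{-10}+\frac15\le\frac34$. Apply Lemma 4.3(c) from $p$ to $\tilde z$, and from $y$ to $\tilde z$. It shows that $D_{\lambda'}(\cdot,p)+Z$ and $D_{\lambda'}(\cdot,y)+Z$ are within a factor 10 of each other. Since $D_\lambda\le D_{\lambda'}\le\rho D_\lambda$, we get

$$D_\lambda(p,y)+\Delta\le10Z,\qquad D_\lambda(w,p)\le11Z\quad\text{whenever }D_\lambda(w,y)\le\Delta .\tag{5.3}$$

Taking $\zeta=u=0$ shows that (5.3) also holds for $\operatorname{prox}(c_t)$.

*Step 3: one inner iteration.* Suppose $\|u\|_{\lambda',p,\Delta'}\le\frac12$ for some $\Delta'\le Z$. Unless the recursive call fails, the vector

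$$u^*=u-G_{\lambda'}(p')+G_{\lambda'}(p)$$

has $\|u^*\|_{\lambda',p,\Delta'}\le\frac1{64}$. Hence Lemma 4.3(c) applies from $p$ to $p'$, and $\|u^*\|_{\lambda',p',\Delta'}\le\frac18$. The vector $u^*$ is the residual (5.1) of $p'$ with the old $\zeta$. So both $p$ and $p'$ satisfy (5.3) before the batch is drawn.

Apply Corollary 4.4 twice to the error $\xi$ of this batch.

- At $(\lambda,y,\Delta)$, (5.3) allows $B=2200\rho^2$. We get $\|\xi\|\le\rho^{-10}/(KJ)$.
- At $(\lambda',p,\Delta')$, Lemma 4.3(c) allows $B=5$, and $m(\lambda')\le m(\lambda)$. We get $\|\xi\|_{\lambda',p,\Delta'}\le\frac1{64}$.

Each bound fails with conditional probability at most $\exp(-\tau)$. The new residual is $u^*-\xi$, and

$$\|u^*-\xi\|_{\lambda',p',\Delta'/2}\le2\cdot8\cdot\tfrac2{64}=\tfrac12 .$$

Thus each inner iteration halves $\Delta'$.

*Step 4: the end of a stage.* After $J$ iterations, Lemma 4.3(a) and $(1+\lambda')/\lambda\le n+\rho$ give $|u|\le\rho^{-5}\lambda r$. Let $p^*=\operatorname{prox}(c_t)$. Strong convexity and (5.3) give

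$$\lambda'|p-p^*|^2\le\langle-u-\zeta,p-p^*\rangle\le|u|\,|p-p^*|+20Z\rho^{-10}.$$

Therefore $|p-p^*|\le\rho^{-6}r+64\rho^{-9/2}r\le\rho^{-4}r$. Both invariants are maintained.

*Step 5: the output.* By (5.2), $V_{K-1}$ and $V_K$ are at most $3\rho^{-7/2}r$. So $|p_K-c_K|\le9\rho^{-3}r$. The residual in the lemma is

$$-\nabla P(p_K)=u+\zeta+\mu(p_K-c_K).$$

Its norm is at most $\rho^{-5}+\rho^{-10}+9\rho^{-2}\le\frac1{64}$.

The failure probabilities satisfy $q_\lambda\le KJ(q_{\rho\lambda}+2\exp(-\tau))$ and vanish at the last scale. Hence they are at most $q$. $\square$

Since Theorem 3.1 concerns expected error, we must also control the failure events. The next lemma is proved in Appendix C.

**Lemma 5.2.** *For all $y$ and $v$, we have $\big(\mathbb E|\mathtt{Move}_{\lambda_0}(y,v)-y|^4\big)^{1/4}\le3n^{3/2}|v|$.*

### 5.2 Strongly Convex Theorem

**Theorem 5.3.** *For $\varepsilon\in(0,1)$, some one-shot method has relative error $\varepsilon$ on $\mathcal F(n,k,\ell,\kappa)$ with*

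$$T_{\mathsf{grad}}\le\Xi\cdot\big(n+N\sqrt\kappa\big)\log(2\kappa)\log\frac{2\kappa}\varepsilon,\qquad\Xi=\exp\Big(O\big(\sqrt{\log n\log\log(3n)}\big)\Big).$$

*Proof.* If $k>n/6$, then $N=\Omega(n^{3/4})$. In this case Katyusha X suffices, since it costs $O((n+n^{3/4}\sqrt\kappa)\log\frac2\varepsilon)$ [2, Theorem 1]. So assume $k\le n/6$.

*A proximal solver.* Given $c$, start from $p=c$ and repeat

$$u\leftarrow-\nabla f(p)-\lambda_0(p-c),\qquad p\leftarrow\mathtt{Move}_{\lambda_0}(p,u),$$

using a full gradient each time. Consider a round of $J$ calls with initial residual $u_0\ne0$. For $\Delta=2|u_0|^2/\lambda_0$ we have $\|u_0\|_{\lambda_0,p,\Delta}\le\frac12$. By Lemmas 5.1 and 4.3, each successful call preserves this bound while halving $\Delta$. If all calls succeed, the final residual has length at most $|u_0|/4$.

By Lemma 5.2, each call multiplies the $L^4$ norm of $|u|$ by at most $7n^{3/2}$. By Hölder's inequality and the choice of $\tau$, failures contribute at most

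$$(7n^{3/2})^J(Jq)^{1/4}|u_0|\le|u_0|/4$$

to its $L^2$ norm. Each round therefore halves that norm.

Initially $|u|\le|c-x^*|$, and the distance from $p$ to the proximal point is always at most $|u|/\lambda_0$. Put $\rho_0=1+\lambda_0/\sigma\le2\kappa$. After $O(\log2\kappa)$ rounds, the mean-square distance is at most $|c-x^*|^2/(8\rho_0)^2$.

*The outer loop.* Apply Lemma 2.2(b) to the Moreau envelope of $f$ with $\mu=\lambda_0$. After $O(\sqrt{\lambda_0\kappa}\log\frac{2\kappa}\varepsilon)$ proximal steps, the relative error is at most $\varepsilon$. All coefficients and loop lengths are fixed in advance, and each sample is evaluated at two points chosen before it is drawn. So the method is one-shot.

*The cost.* One call at scale $\lambda_0$ draws $(KJ)^{j+1}$ batches at scale $\lambda_0\rho^j$, for each $j<h$. We have $KJ\le C\sqrt\rho\log^2n$ and $h=O(\sqrt{\log n/\log\log n})$. The call therefore costs at most

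$$\Xi\max_{\lambda_0\le\lambda\le64}\sqrt{\lambda/\lambda_0}\;m(\lambda)\le\Xi\cdot O\big(n+k^{3/4}/\sqrt{\lambda_0}\big),$$

where we used $1/\lambda_0\le n$ and $\nu/\lambda_0^2\le n$. Finally,

$$\sqrt{\lambda_0\kappa}\,\big(n+k^{3/4}/\sqrt{\lambda_0}\big)\le n+N\sqrt\kappa.\qquad\square$$

With $\ell=0$, Theorems 3.1 and 5.3 give Theorems 1 and 2.

## 6 Querying a Sample Twice

In a $k$-wise convex quadratic sum, the noise is small along directions where $f$ is flat. Its covariance thus carries information about $f$. A method can use this information by applying the same sampled Hessian twice.

**Theorem 6.1.** *Let $k<n$ and $k'=k(n-1)/(n-k)$. On quadratic instances in $\mathcal F(n,k,0,\kappa)$, relative error $\varepsilon\in(0,1)$ can be reached with*

$$T_{\mathsf{grad}}=O\Big(\big(n\sqrt{k'}+\sqrt{n\kappa}\big)\log^2\frac{n\kappa}\varepsilon\Big).$$

*Proof.* Let $A_i=\nabla^2f_i$, $A=\mathbb E_iA_i$ and $M=\mathbb E_iA_i^2$. The average $A_S$ over a uniformly random $k$-subset satisfies $0\preceq A_S\preceq I$. Hence

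$$A\succeq\mathbb EA_S^2=A^2+(M-A^2)/k'\succeq M/k'.$$

Define $H_i=A_i+A_i^2+I/n$ and $H=\mathbb E_iH_i$. With $\chi=1+k'+\kappa/n$, we have

$$A\preceq H\preceq\chi A,\qquad H\succeq I/n,\qquad\mathbb E_iH_i^2\preceq8M+2I/n^2\preceq8H .$$

A product $A_iv$ is a difference of two gradients. So $H_iv$ costs $O(1)$ gradients of $f_i$, requested in two dependent rounds.

We solve $Hx=b$ by SVRG. From a snapshot $\tilde x$, iterate

$$x\leftarrow x-\eta\big(H_i(x-\tilde x)+H\tilde x-b\big),\qquad\eta=\tfrac1{64}.$$

Write $e_t$ and $\tilde e$ for the errors of the iterate and the snapshot, and let $|e|_H^2=e^\top He$. The update direction is $H_ie_t-(H_i-H)\tilde e$. Its second moment is at most $16|e_t|_H^2+16|\tilde e|_H^2$, so

$$\mathbb E|e_{t+1}|^2\le\mathbb E|e_t|^2-\tfrac{7\eta}4\mathbb E|e_t|_H^2+\tfrac\eta4|\tilde e|_H^2 .$$

Sum this over $400n$ steps and use $|\tilde e|^2\le n|\tilde e|_H^2$. The average iterate has expected squared $H$-error at most $|\tilde e|_H^2/4$. Starting from zero, we thus reach relative root-mean-square $H$-error $1/(8\chi)$ with $O(n\log\chi)$ gradients.

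In the $H$-norm, $f$ is 1-smooth and $(1/\chi)$-strongly convex. Its gradient in this norm is $H^{-1}\nabla f(c)$, and $|H^{-1}\nabla f(c)|_H\le|c-x^*|_H$. So Lemma 2.2(b) applies with the solver above, and $O(\sqrt\chi\log(\chi/\varepsilon))$ outer steps suffice. $\square$

Taking $k=n-1$ gives $\widetilde O(n^2+\sqrt{n\kappa})$. Thus, for quadratics with $\kappa\ge n^3$, the convex rate is attainable up to logarithms unless deleting a single component destroys convexity.

# Appendix

## A Proofs for Section 2

*Proof of Lemma 2.2.* Let $z_t=p_t+(\sqrt\rho-1)(p_t-p_{t-1})$ and

$$V_t^2=\frac{\Phi(p_t)-\Phi(z)}\mu+\frac{|z_t-z|^2}{2\rho}.$$

Smoothness gives $V_0\le|p_0-z|$. The standard potential inequality for Nesterov's method with constant momentum [5, Chapter 4] says that an exact step from any state gives $V_t^2\le(1-\rho^{-1/2})V_{t-1}^2$.

With $p_{t-1}$ fixed, the square root of each summand of $V_t^2$ is $(1/\sqrt2)$-Lipschitz in $p_t$. For the first summand, this follows from $|\nabla\Phi|^2\le2\mu(\Phi-\Phi(z))$. So the error $d_t$ raises $V_t$ by at most $|d_t|$.

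Both $p_t$ and $z_t$ lie within $\sqrt{2\rho}V_t$ of $z$, and $c_{t+1}$ is a convex combination of them. This proves (a). For (b), take $L^2$ norms in the recursion and use $\sqrt{2\rho}/(8\rho)\le1/(4\sqrt\rho)$. $\square$

## B Proofs for Section 4

*Proof of Lemma 4.3.* Part (a) follows from $\frac\lambda2|w-y|^2\le D_\lambda(w,y)\le\frac{1+\lambda}2|w-y|^2$. Part (b) follows from the definition.

For (c), let $a=G_\lambda(y')-G_\lambda(y)$. Then

$$D_\lambda(y',y)+D_\lambda(y,y')=\langle a,y'-y\rangle\le\tfrac34\big(D_\lambda(y',y)+\Delta\big).$$

Hence $D_\lambda(y',y)\le3\Delta$ and $D_\lambda(y,y')\le\frac34\Delta$. The ratio bounds now follow from the identity

$$D_\lambda(w,y')=D_\lambda(w,y)-\langle a,w-y\rangle+D_\lambda(y,y').$$

Finally, splitting $w-y'=(w-y)-(y'-y)$ gives

$$|\langle g,w-y'\rangle|\le\|g\|_{\lambda,y,\Delta}\big(D_\lambda(w,y)+\Delta+4\Delta\big)\le8\|g\|_{\lambda,y,\Delta}\big(D_\lambda(w,y')+\Delta\big).\qquad\square$$

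*Proof of Corollary 4.4.* Write $\|\cdot\|=\|\cdot\|_{\lambda,y,\Delta}$. Taking $w=y$ in the hypothesis gives $|x-x'|\le2\sqrt{2B\Delta/\lambda}$. We first show that $\mathbb E\|\xi\|\le\delta/(C\tau)$.

If $m(\lambda)\ge\lambda^{-2}$, Lemma 4.3(a) and the Euclidean variance bound give $\mathbb E\|\xi\|\le2\sqrt B/(\lambda\sqrt s)$, which suffices.

Otherwise $\lambda<1$, $k<\lambda^{-2}$ and $\nu=\ell+k\ell^2$. Let $\mathcal K=\{w:D_\lambda(w,y)\le\Delta\}$. A point $w\notin\mathcal K$ moves into $\mathcal K$ when shrunk towards $y$ by the factor $\Delta/D_\lambda(w,y)$. Since $y\in\mathcal K$, it follows that

$$\Delta\|\xi\|\le\max_{w\in\mathcal K}\langle\xi,w-y\rangle+\max_{w\in\mathcal K}\langle-\xi,w-y\rangle .$$

The functions $\frac12(f_i+\frac\ell2|\cdot|^2)$ are 1-smooth and $k$-wise convex, and their sampling error is $\xi/2$. With regularization $(\lambda+\ell)/2$, their divergence is at most $(1+\ell/\lambda)D_\lambda$. Apply Theorem 4.1 to them, for both orders of $x,x'$, with

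$$H=(1+\ell/\lambda)B\Delta,\qquad\eta=\frac{\delta}{C\tau B(1+\ell/\lambda)}.$$

The sample size suffices because $(1+\ell/\lambda)^2\big(k+\frac1{\lambda+\ell}\big)\le2m(\lambda)$. Together with $\mathbb E\xi=0$, this gives the bound on $\mathbb E\|\xi\|$.

For the tail, we use the following consequence of [11, Theorem 6.20]. For independent mean-zero vectors $X_m$ in a normed space and $\tau\ge2$,

$$\Big(\mathbb E\Big\|\sum_mX_m\Big\|^\tau\Big)^{1/\tau}\le C\tau\Big(\mathbb E\Big\|\sum_mX_m\Big\|+\sup\max_m\|X_m\|\Big).$$

Each summand of $\xi$ has norm at most $4\sqrt B/(\lambda s)$, and $m(\lambda)\ge1/\lambda$. So the right side is at most $\delta/3$. Markov's inequality finishes the proof. $\square$

## C Proofs for Section 5

*Proof of Lemma 5.2.* We may assume $v\ne0$. We show by downward induction on $j$ that, at scale $\lambda=\lambda_0\rho^j$, the displacement $|y'-y|$ has $L^{2^{j+2}}$ norm at most $3n^{3/2}|v|$. This is clear for $j=h$.

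For $j<h$, apply Lemma 5.1 with $\Delta=2|v|^2/\lambda$. On success, Lemma 4.3(a) bounds the length of the residual by $\sqrt n|v|$. Strong convexity then gives $|y'-y|\le2n^{3/2}|v|$.

To handle failure, let $M$ be the largest value so far of $|g|$ and $|p-y|$. Initially $M=|v|$. In any inner iteration we have $|c_t-y|\le3M$, so $|u|\le300\rho M$. The iteration increases $M$ by at most $65|p'-p|$. By the induction hypothesis, applied conditionally on the past, each iteration multiplies the $L^{2^{j+3}}$ norm of $M$ by at most $n^{C_1}$, for an absolute constant $C_1$.

By Hölder's inequality, the failure event contributes at most

$$n^{C_1KJ}\,q^{1/2^{h+2}}\,|v|$$

to the $L^{2^{j+2}}$ norm of $|y'-y|$. This is at most $|v|$ when the constant in $\tau$ is large enough. $\square$
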